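# Semidefinite relaxations of nearly Euclidean convex polynomial programs: a size threshold at degree six

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the degrees $d$ for which all convex forms sufficiently close to $|x|^d$ have semidefinite descriptions of polynomial size. If a quartic form in $n$ variables differs from $|x|^4$ by at most $1/7$ on the unit sphere, then its epigraph has an exact semidefinite representation of size $O(n^2)$. For large $n$, this class contains forms that are not even sums of squares. For every even $d\ge6$, in contrast, a random perturbation of $|x|^d$ of any fixed small amplitude is, with high probability, a convex form whose semidefinite relaxations need size more than $2^{n^{1/25}}$ to reach a certain fixed accuracy on the unit ball. Both results apply to conic relaxations with constant multipliers for programs with affine constraint maps.

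*Keywords:* Convex polynomial program; Conic linear programming relaxation; Semidefinite representation; Positive semidefinite rank

## 1. Introduction

We study how large a conic relaxation has to be for the program

$$\inf_{x\in\mathbb R^n}\{f(x)\mid G(x)\in-K\},\tag{P}$$

where $f$ is a convex polynomial, $K\subset\mathbb R^m$ is a closed convex cone and $G$ is a $K$-convex polynomial map. Chuong and Jeyakumar [7] relax (P) by

$$\sup_{t,\lambda}\{t\mid f+\langle\lambda,G\rangle-t\in\mathbf M,\ \lambda\in K^*\}.\tag{R$_{\mathbf M}$}$$

They take for $\mathbf M$ the truncation $\mathbf M_k$, in degree $k$, of the quadratic module generated by $\tau-f$, where $\tau$ bounds the value of $f$ at a feasible point. For coercive $f$ they prove convergence as $k\to\infty$. Their cone of certificates is built from the objective, and the constraints enter through a constant multiplier in order to keep the relaxation small. This suggests a question. If $\mathbf M$ may be tailored to $f$ in any way, is there an accurate relaxation whose size is polynomial in $n$?

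For SOS-convex data of fixed degree the answer is yes [12,14], but convex polynomials need not be SOS-convex [1]. Blekherman [5] showed that forms uniformly close to $|x|^d$ on the sphere are convex and that, for $d\ge4$ and large $n$, most of them are not sums of squares. If a form $f$ is not a sum of squares and $\tau>0$, then no $\mathbf M_k$ contains $f$, as one sees from the terms of lowest degree (cf. [9]). The sublevel sets of these nearly Euclidean forms are semidefinite representable by theorems of Helton and Nie [12] and Scheiderer [20], which give no polynomial bound on the size. Nor does computational hardness suggest an answer, since convex polynomials can be approximately minimized over polyhedra in polynomial time [21].

In this paper we settle the question for nearly Euclidean forms of every even degree. A set has a *semidefinite representation of size $r$* if it is a projection of the solution set of linear matrix inequalities whose orders add up to $r$. Arbitrary real coefficients are allowed. For a form $g$, put $\|g\|:=\max_{|x|=1}|g(x)|$.

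- **Degree four (Theorem 2.3).** If $g$ is a quartic form with $\|g\|\le1$, then the epigraph of $|x|^4+g/7$ has an exact representation of size $O(n^2)$.
- **Even degree $d\ge6$ (Theorem 4.3).** For every sufficiently small $\theta>0$ there is $\epsilon>0$ such that, for random signs $\xi_e$ and with probability tending to one, the form
$$|x|^d+\frac{\theta}{\sqrt n}\sum_{e\subset[n],\,|e|=d}\xi_e\prod_{i\in e}x_i$$
is convex and has no relaxation of size at most $2^{n^{1/25}}$ with error at most $\epsilon$ on the unit ball.

The size $O(n^2)$ is of the same order as that of the lowest sum of squares relaxation of a quartic. We do not treat arbitrary convex quartics, and we do not claim that the constants $1/7$ and $1/25$ are optimal.

The quartic representation uses the vector fields $(\nabla^2g(x))^jx$ with $j=O(\log n)$. Its exactness rests on a log-convexity argument, modelled on the theory of symmetrizable operators [16].

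The lower bound belongs to the line of work opened by Lee, Raghavendra and Steurer [17]. That line has recently produced much stronger bounds for constraint satisfaction and matching [15,19,22]. Those results concern combinatorial polytopes. Our slack function is comparable to a squared Euclidean distance near the unit sphere, so the obstruction must involve nearby points and can tolerate only weak noise. We use pseudo-calibration [3], an induction in the style of matrix hypercontractivity [4], the Combes–Thomas conjugation [8] and a rescaling of factorizations as in [6]. We claim no priority for the auxiliary Lemma 3.1.

Section 2 treats quartics. Section 3 proves a positivity property of small semidefinite factorizations, and Section 4 uses it to derive the lower bound.

## 2. Exact relaxations of polynomial size for quartic programs

We begin with a standard consequence of conic duality. It is obtained by restricting a matrix pencil to the smallest face that contains its feasible values.

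**Lemma 2.1** (*Factorization; cf. [10,11]*). *Let $S\neq\emptyset$ have a semidefinite representation of size $r$. Then the cone of affine functions that are nonnegative on $S$ has a representation of size at most $r+1$. Moreover, there are positive semidefinite matrices $A(p)$, $B(l)$ of order $r+1$ such that $l(p)=\operatorname{tr}(A(p)B(l))$ for all $p\in S$ and all $l$ in this cone.*

We write $g[\cdot,\dots,\cdot]$ for the symmetric multilinear form associated with a form $g$ of degree $d$. Banach's theorem [2] states that

$$|g[v_1,\dots,v_d]|\le\|g\|\,|v_1|\cdots|v_d|.\tag{2.1}$$

Let $g$ be a quartic form on $\mathbb R^n$, $n\ge2$, with $\|g\|\le1$, and let $f:=|x|^4+g/7$. By (2.1), $\nabla^2f(x)\succeq(4-12/7)|x|^2I$, so $f$ is convex. Put

$$\Omega:=\{x\mid f(x)\le6/7\},\qquad\Gamma:=\partial\Omega.$$

On $\Gamma$ we have $3/4\le|x|^4\le1$, and hence $6/7\le|x|^2\le1$.

**The relaxation.** Let $H(x)$ be the matrix of $g[x,x,\cdot,\cdot]$. Let $J\ge4$ be the least integer with $1.4^J\ge1+J(\sqrt n+1)$, so that $J=O(\log n)$. Define the polynomial maps

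$$u_j(x):=H(x)^jx,\qquad j=0,\dots,J.$$

They satisfy $|u_j|\le1$ on $\Gamma$. Let $\mathcal V$ consist of $u_0,\dots,u_J$ and the constant coordinate vectors $e_1,\dots,e_n$, and let $\mathcal Z$ be its real linear span.

Call a linear functional $L$ on the polynomial functions on $\Gamma$ *admissible* if

$$L(p^2)\ge0\quad\text{for all }p\in\operatorname{span}\{1,\ |x|^2,\ \text{components of }u_0,\dots,u_J\},\tag{2.2}$$

$$L\big(|\zeta|^2\pm g[x,v,\zeta,\zeta]\big)\ge0\quad\text{for all }v\in\mathcal V,\ \zeta\in\mathcal Z.\tag{2.3}$$

These conditions involve only a finite-dimensional space of functions. They form one linear matrix inequality of order $n(J+1)+2$ and $2(n+J+1)$ inequalities of order $n+J+1$. By (2.1), evaluation at any point of $\Gamma$ is admissible.

The next lemma shows that admissible functionals respect a Lipschitz bound for $\nabla g=4u_1$, with a constant independent of $n$.

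**Lemma 2.2** (*Dimension-Free Increment Bound*). *Let $L$ be admissible and let $y\in\Gamma$. Put $h_j(x):=u_j(x)-u_j(y)$ and $a_j:=L(|h_j|^2)^{1/2}$. Then $a_1\le5a_0$.*

**Proof.** Each $h_j$ belongs to $\mathcal Z$. A symmetric bilinear form lying between a positive semidefinite form and its negative obeys the corresponding Cauchy–Schwarz bound. Thus (2.2) and (2.3) give

$$|L(g[x,v,h_i,h_j])|\le a_ia_j,\qquad|L(\langle h_i,Bh_j\rangle)|\le a_ia_j\tag{2.4}$$

for $v\in\mathcal V$ and every constant symmetric matrix $B$ of operator norm at most one. Since $H$ is quadratic,

$$H(x)-H(y)=g[x,h_0,\cdot,\cdot]+g[y,h_0,\cdot,\cdot].\tag{2.5}$$

We first prove a crude bound. Pairing the identity $h_{j+1}=H(x)h_j+(H(x)-H(y))u_j(y)$ with $h_{j+1}$ gives

$$|h_{j+1}|^2=g[x,x,h_j,h_{j+1}]+g[x,u_j(y),h_0,h_{j+1}]+g[y,u_j(y),h_0,h_{j+1}].$$

In the middle term, expand the constant vector $u_j(y)$ in the basis $e_1,\dots,e_n$. Its $\ell_1$-norm is at most $\sqrt n$, so (2.4) yields $a_{j+1}\le a_j+(\sqrt n+1)a_0$. This proves the lemma when $a_0=0$, and in all cases it gives

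$$a_J\le1.4^Ja_0.\tag{2.6}$$

Next, let $1\le j<J$. Expanding the inner products and using (2.5), we find

$$\begin{aligned}
\langle h_{j+1},h_{j-1}\rangle-|h_j|^2
&=\langle u_j(y),(H(x)-H(y))u_{j-1}(x)\rangle-\langle u_j(x),(H(x)-H(y))u_{j-1}(y)\rangle\\
&=g[x,u_j(x),h_0,h_{j-1}]-g[x,u_{j-1}(x),h_0,h_j]\\
&\quad+g[y,u_j(y),h_0,h_{j-1}]-g[y,u_{j-1}(y),h_0,h_j].
\end{aligned}$$

Each of the last four terms is covered directly by (2.4). Therefore

$$a_j^2\le a_{j+1}a_{j-1}+2a_0(a_{j-1}+a_j).\tag{2.7}$$

Rescale $L$ so that $a_0=1$, and suppose that $a_1>5$. As long as the terms are positive, (2.7) says that the ratios $q_j:=a_j/a_{j-1}$ satisfy

$$q_{j+1}\ge q_j-\frac2{a_{j-1}}-\frac2{a_j}.$$

We obtain in turn

$$q_2>2.6,\quad a_2>13,\quad q_3>2.04,\quad a_3>26.5,\quad q_4>1.81,\quad a_4>47.9.$$

If $4\le j<J$ and $q_i>1.4$ for all $i\le j$, then

$$q_{j+1}\ge q_4-\frac2{a_3}-4\sum_{i=4}^j\frac1{a_i}>1.81-0.08-\frac{14}{47.9}>1.4.$$

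By induction, $a_J>1.4^J$. This contradicts (2.6). $\square$

**Theorem 2.3** (*Exact Representation of Quadratic Size*). *Let $g$ be a quartic form on $\mathbb R^n$ with $\|g\|\le1$. Then the epigraph of $f=|x|^4+g/7$ has a semidefinite representation of size $O(n^2)$, with an absolute implied constant.*

**Proof.** We claim that

$$\Omega=\{L(x)\mid L\text{ admissible},\ L(1)=1\}.\tag{2.8}$$

The right side is convex and contains $\Gamma$, so it contains $\Omega$.

Conversely, let $L$ be admissible with $L(1)=1$, and fix $y\in\Gamma$. For a polynomial $p$, write $D_p:=p(x)-p(y)-\langle\nabla p(y),x-y\rangle$. Direct expansion gives

$$D_{|\cdot|^4}=(|x|^2-|y|^2)^2+2|y|^2|h_0|^2,$$

$$D_g=2\langle h_1,h_0\rangle-g[x,x,h_0,h_0]+g[y,y,h_0,h_0].$$

By (2.2), (2.4) and Lemma 2.2,

$$L(D_f)\ge2|y|^2a_0^2-\tfrac17(2a_1a_0+2a_0^2)\ge\big(2|y|^2-\tfrac{12}7\big)a_0^2\ge0.$$

As a function on $\Gamma$, $D_f$ equals $\langle\nabla f(y),y-x\rangle$. Hence $L(x)$ lies in every supporting half-space of $\Omega$, which proves (2.8).

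By (2.2), $L(1)\ge0$, and $L(1)=0$ forces $L(x)=0$. Homogeneity now shows that $f(z)\le t$ if and only if some admissible $L$ satisfies $L(x)=z$ and $\frac67L(1)^4\le t$. The last condition needs two further blocks of order two. The total size is $O(n^2)$. $\square$

**Corollary 2.4** (*Exact Conic Relaxation*). *Let $f=(1+|x|^2)^2+p$, where $\deg p\le4$ and $|p(x)|\le\frac17(1+|x|^2)^2$ on $\mathbb R^n$, or let $f$ be as in Theorem 2.3. There is a cone $\mathbf M$ of nonnegative polynomials, depending only on $f$ and having a representation of size $O(n^2)$, such that* (R$_{\mathbf M}$) *and* (P) *have the same value whenever $G$ is affine and* (P) *is feasible.*

**Proof.** In the first case, homogenize $f$, apply Theorem 2.3 and set the new variable equal to one. Thus in both cases the epigraph of $f$ has size $O(n^2)$.

Let $\mathbf M$ consist of the polynomials $l(x,f(x))$, where $l$ is affine and nonnegative on the epigraph. Lemma 2.1 bounds its size. It contains every nonnegative polynomial that differs from $f$ by an affine function. Since $f$ is coercive, (P) attains its value $f^*$. By [7, Lemma 2.1], for every $\epsilon>0$ there is $\lambda\in K^*$ with $f+\langle\lambda,G\rangle-f^*+\epsilon>0$ on $\mathbb R^n$. So (R$_{\mathbf M}$) has value at least $f^*$, and weak duality gives equality. $\square$

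## 3. Positivity of smoothed semidefinite factorizations

Let $\mathbb B^N:=\{-1,1\}^N$ carry the uniform measure. A matrix-valued function on $\mathbb B^N$ has an expansion $F=\sum_S\widehat F(S)x_S$, where $x_S:=\prod_{i\in S}x_i$. We write $F_{=j}$, $F_{\le j}$ and $F_{>j}$ for its parts of the indicated degrees, and $\|F\|_p$ for the $L^p$-norm of its Frobenius norm.

The noise operator is $T_tF:=\sum_jt^jF_{=j}$. For $0\le t\le1$ it averages $F$ over independent signs with means $tx_i$. We use the hypercontractive inequality [18]

$$\|F\|_p\le(p-1)^{j/2}\|F\|_2\qquad(p\ge2,\ \deg F\le j).\tag{3.1}$$

It passes from scalars to matrices by Minkowski's inequality.

The first lemma treats strong noise. Put $\rho_N:=2^{-13}/\log_2N$ for $N\ge2$.

**Lemma 3.1** (*Approximation by Squares*). *Let $A$ be a function on $\mathbb B^N$ with symmetric values of order $r$ and $0\preceq A\preceq I$. For every integer $D\ge0$ there is a rectangular matrix function $Q$ of degree at most $D$ such that*

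$$\|Q\|_2\le\sqrt r,\qquad\|T_{\rho_N}A-QQ^T\|_2\le4r2^{-D}.$$

**Proof.** Put $p:=1+1/\log_2N$ and $\rho:=\rho_N=2^{-13}(p-1)$. Keeping $p$ and $\rho$ fixed, we prove the following for any number of variables and any matrix order. For every $A\succeq0$ there is a block matrix $W=(W_{S,S'})\succeq0$ with

$$T_\rho A=\sum_{S,S'}32^{-(|S|+|S'|)/2}W_{S,S'}\,x_Sx_{S'},\qquad\operatorname{tr}W^p\le\mathbb E\operatorname{tr}A^p.\tag{3.2}$$

Consider one variable. By continuity we may assume $A(\pm1)\succ0$. Let $A_s=A_0+s\Delta$ be the affine interpolation, and put

$$Z_s:=A_s^{1/2},\qquad X:=\tfrac12(Z_\rho+Z_{-\rho}),\qquad Y:=\tfrac12(Z_\rho-Z_{-\rho}),$$

$$W:=\begin{pmatrix}X\\\sqrt{32}\,Y\end{pmatrix}\begin{pmatrix}X\\\sqrt{32}\,Y\end{pmatrix}^T.$$

The identity in (3.2) holds. Since $X^2+Y^2=A_0$, the nonzero eigenvalues of $W$ are those of $A_0+31Y^2\preceq32A_0$.

Let $\phi(s):=\operatorname{tr}A_s^p$. In an eigenbasis of $A_s$, with eigenvalues $\mu_a$, we have

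$$\operatorname{tr}(A_s^{p-1}\dot Z_s^2)=\sum_{a,b}\frac{\mu_a^{p-1}\Delta_{ab}^2}{(\sqrt{\mu_a}+\sqrt{\mu_b})^2}\le\sum_{a,b}\max(\mu_a,\mu_b)^{p-2}\Delta_{ab}^2\le\frac{\phi''(s)}{p-1}.$$

The last step uses the divided-difference formula

$$\phi''(s)=p\sum_{a,b}\frac{\mu_a^{p-1}-\mu_b^{p-1}}{\mu_a-\mu_b}\Delta_{ab}^2.$$

Now $Y=\frac12\int_{-\rho}^\rho\dot Z_s\,ds$, and $A_0\preceq2A_s$ for $|s|\le\rho$. Convexity of the trace power, operator monotonicity of $t^{p-1}$ and Cauchy–Schwarz give

$$\begin{aligned}
\operatorname{tr}W^p-\phi(0)&\le31p\operatorname{tr}\big((32A_0)^{p-1}Y^2\big)\le\frac{2^{11}\rho}{p-1}\int_{-\rho}^\rho\phi''(s)\,ds\\
&\le\frac12\int_{-1}^1(1-|s|)\phi''(s)\,ds=\frac{\phi(1)+\phi(-1)}2-\phi(0).
\end{aligned}$$

This proves (3.2) for one variable. In general, apply this case to the first variable for each value of the others. Then apply the induction hypothesis to the resulting positive semidefinite function of twice the order.

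Factoring $W$ gives $T_\rho A=FF^T$, with $\|F\|_2^2\le r$. The principal submatrix of $W$ indexed by $|S|=j$ has order at most $rN^j$. By Hölder's inequality, its trace is at most $(rN^j)^{1-1/p}r^{1/p}\le r2^j$. Hence $\|F_{=j}\|_2\le\sqrt r\,4^{-j}$, and (3.1) gives $\|F_{=j}\|_4\le\sqrt r\,2^{-j}$. For $Q:=F_{\le D}$ we conclude that

$$\|FF^T-QQ^T\|_2\le(\|F\|_4+\|Q\|_4)\|F_{>D}\|_4\le4r2^{-D}.\qquad\square$$

To handle weak noise, we will split the variables into groups and apply Lemma 3.1 to each group. The factors obtained for different groups are unrelated. We therefore pass to resolvents, which do not depend on a choice of factor.

**Lemma 3.2** (*Decay of Resolvents*). *Let $D\ge1$ and $2D\le D'\le D^4$. Let $0<t_1<t_2\le(2D)^{-1/2}$ and $t_2-t_1\ge\delta t_2$ with $\delta>0$. Let $Q$ have $r$ rows and degree at most $D$, and let $U$ be the average of $T_t(QQ^T)$ over $t\in[t_1,t_2]$. Then, for $\lambda>0$,*

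$$\big\|\big((U+\lambda I)^{-1}\big)_{>D'}\big\|_2\le\sqrt r\,\lambda^{-2}\|U\|_\infty\exp\big(-c\delta(D'-2D)/D^2\big),$$

*where $c>0$ is an absolute constant.*

**Proof.** Let $\mathcal N$ be the operator multiplying $x_S$ by $|S|$. We first show that, for $\gamma:=c\delta/D^2$,

$$\mathbb E\langle e^{\gamma\mathcal N}u,\,Ue^{-\gamma\mathcal N}u\rangle\ge0\quad\text{for all vector functions }u\text{ with }\deg u\le D'.\tag{3.3}$$

It suffices to treat one column $q$ of $Q$, extended multilinearly.

Let $\mathcal X$ be the space of expressions $P=\sum_{A,S}P_{A,S}(t)\,x_A\zeta_S$ with polynomial coefficients, subject to

$$|A|+|S|\le D+D',\qquad\deg P_{A,S}+|S|\le D.$$

Give it the Hilbert norm

$$\|P\|^2:=\frac1{t_2-t_1}\int_{t_1}^{t_2}\sum_{A,S}(1-t^2)^{|S|}P_{A,S}(t)^2\,dt.$$

All the weights $(1-t^2)^{|S|}$ lie in $[1/2,1]$.

Put $\mathcal Ju:=q(tx+\zeta)^Tu(x)$, reduced by $x_i^2=1$. This belongs to $\mathcal X$. A noisy copy of $x$ has the form $tx+\zeta$, where, given $x$, the $\zeta_i$ are independent and centered with variance $1-t^2$. Thus $\mathbb E\langle u,Uv\rangle=\langle\mathcal Ju,\mathcal Jv\rangle$.

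On $\mathcal X$, let $\mathcal N$ multiply $x_A\zeta_S$ by $|A|$, and define

$$\mathcal B(x_A\zeta_S):=\sum_{i\in S\setminus A}x_{A\cup\{i\}}\zeta_{S\setminus\{i\}},\qquad\mathcal E:=t\partial_t-2t\mathcal B.$$

The operator $\mathcal E$ preserves $\mathcal X$, and

$$\mathcal J\mathcal N=(\mathcal N+\mathcal E)\mathcal J.$$

In one variable this is checked on $1$, $x$, $tx+\zeta$ and $t+x\zeta$, which are the possible values of $\mathcal Ju$ for monomials $q$ and $u$. The product rule gives the general case.

The $L^2$ Markov inequality [13] bounds differentiation of polynomials of degree $D$, on an interval of length $l$, by $CD^2/l$. So $\|t\partial_t\|\le CD^2/\delta$. The matrix of $\mathcal B$ has at most $D$ ones per column and at most $D+D'$ per row. Hence $\|2t\mathcal B\|\le2\sqrt{D+D'}\le3D^2$. It follows that

$$e^{-s\mathcal N}\mathcal Ee^{s\mathcal N}=t\partial_t-2te^{-s}\mathcal B$$

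has norm $O(D^2/\delta)$ for $|s|\le1$.

The operator $Y(s):=e^{-s\mathcal N}e^{s(\mathcal N+\mathcal E)}$ solves $Y'=e^{-s\mathcal N}\mathcal Ee^{s\mathcal N}Y$ with $Y(0)=I$. For small $c$ we therefore have $\|Y(\pm\gamma)-I\|\le1/3$. Since $\mathcal N$ is self-adjoint on $\mathcal X$, the left side of (3.3) equals

$$\langle Y(\gamma)\mathcal Ju,Y(-\gamma)\mathcal Ju\rangle\ge\tfrac29\|\mathcal Ju\|^2.$$

This proves (3.3).

Now let $v$ be a constant unit vector, and let $u$ be the solution of $(Uu)_{\le D'}+\lambda u=v$ of degree at most $D'$. Pair this equation with $e^{2\gamma\mathcal N}u$ and apply (3.3) to $e^{\gamma\mathcal N}u$. The result is $\|e^{\gamma\mathcal N}u\|_2\le1/\lambda$. Since $\deg U\le2D$,

$$\|(U+\lambda I)u-v\|_2=\|(Uu_{>D'-2D})_{>D'}\|_2\le\lambda^{-1}\|U\|_\infty e^{-\gamma(D'-2D)}.$$

Multiply by $(U+\lambda I)^{-1}$ and let $v$ run through an orthonormal basis. $\square$

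The *positive semidefinite rank* of a nonnegative matrix $(\Phi_y(w))$ is the least order of matrices $A(w),B_y\succeq0$ with $\Phi_y(w)=\operatorname{tr}(A(w)B_y)$. From now on, $k:=\lfloor n^{0.19}\rfloor$.

**Proposition 3.3** (*Transfer of Positivity*). *Fix $d\in\mathbb N$ and $\eta\in(0,1)$, and let $n$ be sufficiently large. Let $(\Lambda_y)$ be a finite family of linear functionals on the real functions on $\mathbb B^n$ such that*

$$\Lambda_y(P^2)\ge0,\qquad\sum_y\Lambda_y(P^2)\le2\|P\|_2^2\qquad(\deg P\le k).\tag{3.4}$$

*Let $\Phi_y:\mathbb B^n\to[0,n]$ have degree at most $d$. If $(\Phi_y(w))$ has positive semidefinite rank at most $r:=\lfloor4^{n^{0.04}}\rfloor$, then*

$$\sum_y\Lambda_y(T_\kappa\Phi_y)\ge-1/n\quad\text{for some }\kappa\in[1-\eta,1].$$

**Proof.** *Step 1: normalization.* Take a factorization and discard the common kernel of the matrices $A(w)$. After a congruence, $I$ has the largest determinant in their convex hull. First-order optimality gives $\operatorname{tr}A(w)\le r$. Since $I$ lies in that convex hull, $\operatorname{tr}B_y\le n$. After rescaling and padding with zeros, we may assume

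$$\Phi_y(w)=rn\operatorname{tr}(A(w)B_y),\qquad0\preceq A(w),B_y\preceq I.$$

The multilinear extension of $A$ obeys the same bounds on $[-1,1]^n$.

*Step 2: smoothing.* Fix a small $\delta>0$, depending only on $\eta$. Put

$$j:=\lceil n^{0.042}\rceil,\qquad D:=\lceil n^{0.044}\rceil,\qquad D':=\lceil n^{0.134}\rceil,$$

and let $\ell$ be the least odd integer exceeding $n^{0.046}$. For large $n$, both $\ell D'+j$ and $d\ell$ are at most $k$. For $v\in\mathbb B^\ell$ define

$$\sigma(v):=\ell^{-1/2}\sum_av_a,\qquad\psi(v):=(1-\delta)\max\{-1,\min\{1,\sigma(v)/\delta\}\}.$$

For an $n\times\ell$ sign matrix $z$ with rows $z_i$, put $V(z):=A(\psi(z_1),\dots,\psi(z_n))$. Apply $T_{s_a}$ to the $a$th column of variables, for each $a$, and average over independent $s_a$ uniform in $[1-2\delta,1-\delta]$. Call the result $U$. Then

$$0\preceq U\preceq I,\qquad\|U_{>j}\|_2\le\sqrt r(1-\delta)^j.\tag{3.5}$$

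*Step 3: resolvents.* Put $R_\lambda:=(U+\lambda I)^{-1}$ and $\alpha:=r^{-10}$. We claim that

$$\|(R_\lambda)_{>\ell D'}\|_2\le2^{-D/2}\qquad(\lambda\ge\alpha).\tag{3.6}$$

Fix all columns except the $a$th, and put $t_0:=(2D)^{-1/2}$. Then $\psi(z_i)=b_i+b_i'z_{ia}$, where, for large $n$,

$$|b_i|\le1-\delta,\qquad|b_i'|\le\frac1{\delta\sqrt\ell}\le\delta\rho_nt_0.$$

As a function of this column, $V$ is therefore $T_{\rho_nt_0}$ applied to

$$x\longmapsto A\Big(\big(b_i+b_i'x_i/(\rho_nt_0)\big)_{i}\Big),$$

whose values lie between $0$ and $I$. A representation of this kind persists after averaging over the noise in the other columns.

By Lemma 3.1, the restriction of $U$ is within $4r2^{-D}$ in $L^2$ of the average $U'$ of $T_t(QQ^T)$ over $t\in[(1-2\delta)t_0,(1-\delta)t_0]$. Here $\deg Q\le D$ and $\|U'\|_\infty\le r(n+1)^D$.

Apply Lemma 3.2 to $U'$, noting that $D\log n=o(D'/D^2)$, and use the resolvent identity. The part of $R_\lambda$ of degree greater than $D'$ in this column then has norm at most $5r\lambda^{-2}2^{-D}$. A monomial of total degree greater than $\ell D'$ has degree greater than $D'$ in some column. Summing over the columns proves (3.6), because $\log r=o(D)$.

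*Step 4: positivity.* Let $\zeta$ be a random $n\times\ell$ sign matrix whose rows are independent and uniform subject to $\sigma(\zeta_i)>0$. Write $(w\circ\zeta)_{ia}:=w_i\zeta_{ia}$, and define

$$\widehat\Lambda_y(F):=\Lambda_y\big(w\mapsto\mathbb E_\zeta F(w\circ\zeta)\big).$$

Substitution of $w\circ\zeta$ does not increase degrees, and $w\circ\zeta$ is uniform when $w$ is. So the functionals $\widehat\Lambda_y$ also satisfy (3.4). Consequently,

$$b(F,F'):=\sum_y\widehat\Lambda_y\big(\operatorname{tr}(B_yF_{\le k}(F'_{\le k})^T)\big)$$

is a symmetric positive semidefinite bilinear form, with $|b(F,F')|\le2\|F\|_2\|F'\|_2$.

Write $\widetilde R_\lambda:=(R_\lambda)_{\le\ell D'}$ and $\widetilde U:=U_{\le j}$. Since $\ell D'+j\le k$, we have

$$b(\widetilde R_\lambda\widetilde U,\widetilde R_\mu)=b(\widetilde R_\lambda,\widetilde R_\mu\widetilde U).$$

For $\lambda\ge\alpha$, (3.5) and (3.6) give

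$$\|\widetilde R_\lambda\widetilde U-R_\lambda U\|_2\le2^{-D/2}\sqrt r\,(n\ell+1)^j+\alpha^{-1}\sqrt r\,(1-\delta)^j.$$

Since $\log r=o(j)$ and $j\log n=o(D)$, it follows that

$$|b(R_\lambda U,R_\mu)-b(R_\lambda,R_\mu U)|\le\omega:=e^{-\delta j/2}\qquad(\lambda,\mu\ge\alpha).\tag{3.7}$$

For functions $F,F'$ of $U$, put $\Delta(F,F'):=b(F,F')-b(FF',I)$. This vanishes if either argument is $I$. The resolvent identity shows that the difference in (3.7) equals $(\mu-\lambda)\Delta(R_\lambda,R_\mu)$. We also have $|\Delta(R_\lambda,R_\mu)|\le4r/(\lambda\mu)$. The geometric mean of the two bounds is

$$|\Delta(R_\lambda,R_\mu)|\le2\sqrt{\frac{r\omega}{\lambda\mu|\lambda-\mu|}}.$$

Now define

$$Z:=\frac1\pi\int_\alpha^{1/\alpha}(I-\lambda R_\lambda)\lambda^{-1/2}\,d\lambda.$$

The same integral over $(0,\infty)$ equals $U^{1/2}$, so $0\preceq U-Z^2\preceq3\sqrt\alpha\,I$. Integrating the preceding bound gives $|\Delta(Z,Z)|\le\sqrt{r\omega}\,\alpha^{-3/2}$. Since $b(Z,Z)\ge0$, for large $n$ we obtain

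$$b(U,I)\ge-6r\sqrt\alpha-\sqrt{r\omega}\,\alpha^{-3/2}\ge-\frac1{rn^2}.\tag{3.8}$$

*Step 5: identification of the noise.* The function $\operatorname{tr}(B_yU)$ has degree at most $d\ell\le k$, so truncation does not affect it. The rows are independent, $\psi$ is odd and $\Phi_y$ is multilinear. Therefore

$$rn\,b(U,I)=\mathbb E_s\sum_y\Lambda_y(T_{\kappa_s}\Phi_y),\qquad\kappa_s:=\mathbb E\big[\operatorname{sign}(\sigma(v))\,\psi(v')\big].$$

Here $v$ is uniform on $\mathbb B^\ell$, and $v'$ is its noisy copy with parameters $s_1,\dots,s_\ell$.

We have $\mathbb E(\sigma(v)-\sigma(v'))^2\le4\delta$. By Chebyshev's inequality and the central limit theorem, outside an event of probability $O(\delta^{1/3})$,

$$|\sigma(v)|\ge2\delta^{1/3}\quad\text{and}\quad|\sigma(v)-\sigma(v')|\le\delta^{1/3}.$$

In that case $\psi(v')=(1-\delta)\operatorname{sign}\sigma(v)$. For small $\delta$, every $\kappa_s$ therefore lies in $[1-\eta,1]$. By (3.8), one of them has the required property. $\square$

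## 4. Size lower bounds for programs of degree six and higher

Fix an even $d\ge6$. An *edge* is a $d$-element subset $e$ of $[n]$. Let $\xi_e$ be independent uniform signs, and put

$$g_\xi(x):=n^{-1/2}\sum_e\xi_ex_e,\qquad f_\xi(x):=|x|^d+\theta g_\xi(x).\tag{4.1}$$

At fixed unit vectors, the multilinear form of $g_\xi$ is a weighted sum of independent signs with variance at most $1/n$. Hoeffding's inequality and a $1/(2d)$-net in each argument give a constant $C_d$ such that $\|g_\xi\|\le C_d$ with probability tending to one.

We fix $0<\theta\le\theta_d:=1/(2dC_d)$. On the event just described, (2.1) shows that

$$\nabla^2f_\xi(x)\succeq\tfrac d2|x|^{d-2}I,\qquad0\le f_\xi(x)\le2|x|^d.\tag{4.2}$$

For a set $S$ of edges, let $\partial S$ be the set of vertices lying in an odd number of its edges. For $R\subset[n]$, let $E_R$ be the set of edges with at least three vertices in $R$. Put $\beta:=\frac16n^{-(d-1)/2}$.

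**Lemma 4.1** (*Parity Count*). *For $A\subset R\subset[n]$ and $s\ge1$,*

$$\beta^{2s}\,\#\{S\subset E_R\mid|S|=s,\ \partial S\cap R=A\}\le\Big(\tfrac12\min\{1,\sqrt{s/n}\}\Big)^s.$$

**Proof.** Order the edges of $S$, and list three vertices of $R$ first in each edge. Once the other $(d-3)s$ entries are fixed, the set of vertices occurring an odd number of times among these $3s$ entries is prescribed.

The proportion of sequences in $[n]^{3s}$ whose odd set is a given set $O$ equals

$$\mathbb E_{z\in\mathbb B^n}\Big[z_O\Big(\frac1n\sum_iz_i\Big)^{3s}\Big].$$

By (3.1), this is at most $\min\{1,(3s/n)^{3s/2}\}$. Multiply by $\beta^{2s}n^{ds}/s!\le(en/(36s))^s$. $\square$

We now construct functionals that violate Jensen's inequality for $f_\xi$. Write $\bar y:=y/\sqrt n$. In the next lemma, the $o(\cdot)$ terms are bounded by deterministic sequences.

**Lemma 4.2** (*Functionals with Biased Means*). *Fix $q\in(0,1)$, and put*

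$$f_*:=(1-q)^{d/2}+\frac{\theta(1-q)^d}{6\,d!}.$$

*With probability tending to one, there are linear functionals $\Lambda_y$, indexed by $y\in\{-1,0,1\}^n$, on the functions of $w\in\mathbb B^n$ such that:*

(a) *$\Lambda_y(P^2)\ge0$ whenever $\deg P\le k$;*

(b) *$\big|\sum_y\Lambda_y(P^2)-\|P\|_2^2\big|\le o(1)\|P\|_2^2$ whenever $\deg P\le k$;*

(c) *$\sum_y|\Lambda_y(w-y)|=o(\sqrt n)$, where $\Lambda_y$ acts componentwise;*

(d) *$\sum_y\Lambda_y(1)f_\xi(\bar y)=f_*+o(1)$.*

**Proof.** Constants $C$ depend only on $d$ and $q$.

*Construction.* Take $w$ uniform. Independently, put each vertex in a set $R$ with probability $q$. Obtain $y$ from $w$ by replacing the coordinates in $R$ with zero. Let $\pi$ be the law of $y$, and note that $y$ determines $R$. Define

$$a_i:=\frac{1-q}q\mathbf 1_{i\in R},\qquad b_i:=\mathbf 1_{i\notin R}-a_i,\qquad c_e:=\sum_{I\subset e,\ |I|\le2}\ \prod_{i\in I}a_i\prod_{i\in e\setminus I}b_i.$$

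Then $|c_e|\le C$. If $|e\cap R|\le2$, the omitted terms with $|I|\ge3$ vanish, so $c_e=\prod_{i\in e}(a_i+b_i)$. Hence

$$c_e=1\ \text{ if }e\cap R=\emptyset,\qquad c_e=0\ \text{ if }|e\cap R|\in\{1,2\}.\tag{4.3}$$

Moreover, $\mathbb Eb_i=0$. Given any three vertices of $e$, each term of $c_e$ contains a factor $b_i$ for one of them. Thus averaging $c_e$ over the membership in $R$ of those three vertices gives zero.

Put $s_0:=2\lfloor n^{0.195}\rfloor$ and

$$\nu(y):=\pi(y)\prod_{e\cap R=\emptyset}(1+\beta\xi_ey_e)\ge0,$$

$$\lambda_y(F):=\mathbb E\Big[F(w)\sum_{S\subset E_R,\ |S|\le s_0}\ \prod_{e\in S}\beta c_e\xi_ew_e\ \Big|\ y\Big].$$

For fixed $y$, these depend on disjoint sets of signs $\xi_e$, and $\mathbb E_\xi\nu(y)=\pi(y)$. Orthogonality in $\xi$ and Lemma 4.1 give, uniformly in $y$ and $A\subset R$,

$$\mathbb E_\xi\big(\lambda_y(w_A)-\mathbf 1_{A=\emptyset}\big)^2\le\sum_{s=1}^{s_0}\big(C\sqrt{s/n}\big)^s=o(1).\tag{4.4}$$

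*Proof of* (a). Fix $y$. Let $X(\xi)$ be the matrix $(\lambda_y(w_Aw_{A'}))$, indexed by the subsets of $R$ of size at most $k$. Its order is at most $r_0:=(n+1)^k$. With $N:=\binom nd$ and $\rho:=\rho_N$, define

$$X^*(\xi):=\mathbb E\Big[(w_Aw_{A'})_{A,A'}\prod_{e\in E_R}(1+\beta c_e\xi_ew_e/\rho)\ \Big|\ y\Big].$$

For large $n$ all factors in the product are positive, so $X^*\succeq0$. As functions of $\xi\in\mathbb B^N$, we have $X=T_\rho X^*_{\le s_0}$. By Lemma 4.1,

$$\|X^*_{\le s_0}\|_2^2\le r_0^2\Big(1+\sum_{s=1}^{s_0}\big(C\rho^{-2}\sqrt{s/n}\big)^s\Big)\le4r_0^2.$$

Let $\Pi(\xi)$ project onto the negative eigenspaces of $X(\xi)$, and put $\epsilon_y:=-\operatorname{tr}(\Pi X)\ge0$. Apply Lemma 3.1 to $\Pi$ with $D=s_0/2$. The resulting $QQ^T$ has degree at most $s_0$, so

$$\mathbb E_\xi\operatorname{tr}(QQ^TX^*_{\le s_0})=\mathbb E_\xi\operatorname{tr}(QQ^TX^*)\ge0.$$

It follows that

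$$\mathbb E_\xi\epsilon_y=-\mathbb E_\xi\operatorname{tr}\big((T_\rho\Pi)X^*_{\le s_0}\big)\le8r_0^22^{-s_0/2}.\tag{4.5}$$

Define

$$\Lambda_y(F):=\nu(y)\big(\lambda_y(F)+\epsilon_y\mathbb E[F\mid y]\big).$$

Since $X+\epsilon_yI\succeq0$, property (a) holds.

*Proof of* (b). For $\deg P\le k$ we have $\|P\|_\infty^2\le r_0\|P\|_2^2$. The terms containing $\epsilon_y$ therefore contribute at most $r_0\sum_y\nu(y)\epsilon_y\,\|P\|_2^2$. The coefficient here has expectation $o(1)$, by independence, (4.5) and $k\log n=o(s_0)$.

By (4.3), the remaining terms satisfy

$$\sum_y\nu(y)\lambda_y(F)=\mathbb E_w\Big[F\Big(1+\sum_{s\ge1}\mu_s\Big)\Big],$$

where

$$\mu_s(w):=\beta^s\sum_{|S|=s}\gamma_S\,\xi_S\,w_{\partial S},\qquad\gamma_S:=\mathbb E_R\Big[\mathbf 1_{|S\cap E_R|\le s_0}\prod_{e\in S}c_e\Big].$$

Suppose first that $s\le s_0$, so that the indicator is always one. Then $\gamma_S=0$ if some edge of $S$ has three vertices lying in no other edge of $S$. Otherwise $S$ covers at most $v:=(d/2+1)s$ vertices. There are at most $\binom nvv^{ds}/s!$ such sets, and hence

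$$\mathbb E_\xi\|\mu_s\|_2^2\le\big(C(s/n)^{d/2-2}\big)^s,\qquad\deg\mu_s\le v.$$

Hölder's inequality and (3.1) give

$$|\mathbb E_w[\mu_sP^2]|\le\|\mu_s\|_{k+1}\|P\|_{2+2/k}^2\le e^2k^{v/2}\|\mu_s\|_2\|P\|_2^2.$$

The sum of these coefficients over $s\le s_0$ has expectation at most

$$e^2\sum_{s\ge1}\big(Ck^{d/2+1}(s_0/n)^{d/2-2}\big)^{s/2}=o(1),$$

because $0.19(d/2+1)<0.805(d/2-2)$ for $d\ge6$.

For $s>s_0$, (4.3) gives $|\gamma_S|\le C^{s_0}$. Apply Lemma 4.1 with $R=[n]$, and split the sum over $s$ at $\sqrt n$. Each Fourier coefficient of $\sum_{s>s_0}\mu_s$ then has second moment at most

$$2C^{2s_0}\big(n^{-s_0/4}+2^{-\sqrt n}\big)\le2^{-s_0}.$$

At most $r_0^2$ of these coefficients pair with $P^2$, and every Fourier coefficient of $P^2$ is bounded by $\|P\|_2^2$. The total error is thus at most $\|P\|_2^2$ times a random variable that does not depend on $P$ and has expectation $o(1)$. Markov's inequality proves (b).

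*Proof of* (c) *and* (d). The $i$th component of $\Lambda_y(w-y)$ is $\nu(y)\lambda_y(w_i)$ for $i\in R$, and zero otherwise. Independence, (4.4) and (4.5) give

$$\mathbb E_\xi\sum_y|\Lambda_y(w-y)|=o(\sqrt n),\qquad\mathbb E_\xi\sum_y|\Lambda_y(1)-\nu(y)|=o(1).\tag{4.6}$$

The first estimate proves (c).

Under the joint probability law $2^{-N}\nu(y)$ of $(\xi,y)$, the vector $y$ has law $\pi$. Given $y$, the signs $\xi_ey_e$ with $e\cap R=\emptyset$ are independent with mean $\beta$. Thus $g_\xi(\bar y)$ has conditional mean $\frac16n^{-d}\binom{n-|R|}d$ and conditional variance at most $1/n$. Since $|R|/n\to q$ in probability,

$$\mathbb E_\xi\sum_y\nu(y)\,|f_\xi(\bar y)-f_*|=o(1).$$

By (b), $\sum_y\Lambda_y(1)=1+o(1)$. Together with (4.2), (4.6) and Markov's inequality, this proves (d). $\square$

**Theorem 4.3** (*Lower Bound in Every Even Degree above Four*). *Let $d\ge6$ be even and let $0<\theta\le\theta_d$. There is $\epsilon=\epsilon(d,\theta)>0$ such that, with probability tending to one as $n\to\infty$, the form $f=f_\xi$ in (4.1) is convex and has both of the following properties.*

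(i) *Let $S\subset\mathbb R^{n+1}$ contain $(x,f(x))$ for all $|x|\le1$, and suppose that $t\ge f(x)-\epsilon$ for all $(x,t)\in S$ with $|x|\le1$. Then every semidefinite representation of $S$ has size greater than $2^{n^{1/25}}$.*

(ii) *Let $\mathbf M$ be a set of polynomials that are nonnegative on $\{|x|\le2\}$, having a semidefinite representation of size at most $2^{n^{1/25}}$. Then there is a program* (P) *with objective $f$, one affine inequality constraint and an optimal solution in the unit ball, whose value exceeds that of* (R$_{\mathbf M}$) *by at least $\epsilon$.*

*The sets $S$ and $\mathbf M$ may depend on $f$ in an arbitrary way.*

**Proof.** Choose $q$ so small that $f_*>1$, and put

$$\epsilon:=\min\{1,(f_*-1)/4\},\qquad C_1:=2^{d+2}.$$

We work on the event where (4.2) and the conclusions of Lemma 4.2 hold.

Suppose that vectors $p_y$ and numbers $t_y$ satisfy $|p_y|\le C_1$ and $t_y\ge f(\bar y)-\epsilon$, and that

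$$\Phi_y(w):=f(\bar w)-\langle p_y,\bar w-\bar y\rangle-t_y\ge0\qquad(w\in\mathbb B^n).\tag{4.7}$$

We claim that, for large $n$, the matrix $(\Phi_y(w))$ has positive semidefinite rank greater than $\lfloor4^{n^{1/25}}\rfloor$.

On $\mathbb B^n$ we have $T_\kappa f(\bar w)=1+\theta\kappa^dg_\xi(\bar w)$. This function has mean one and bounded $L^2$-norm. Polarizing (b) gives $\sum_y\Lambda_y(T_\kappa f(\bar w))=1+o(1)$. Also,

$$T_\kappa(\bar w-\bar y)=\kappa(\bar w-\bar y)-(1-\kappa)\bar y.$$

Put $\eta:=\epsilon/C_1$. Using (c), (d) and $\Lambda_y(1)\ge0$, we obtain, uniformly for $\kappa\in[1-\eta,1]$,

$$\sum_y\Lambda_y(T_\kappa\Phi_y)\le1+C_1\eta-(f_*-\epsilon)+o(1)\le-2\epsilon+o(1).$$

The functions $\Phi_y$ have degree at most $d$ and are bounded by a constant. Properties (a) and (b) imply (3.4). Proposition 3.3 now proves the claim.

(i) Intersect $S$ with $\{|x|\le1\}$, which adds $n+1$ to the size. By convexity of $f$, the affine functions

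$$t-f(\bar y)-\langle\nabla f(\bar y),x-\bar y\rangle+\epsilon$$

are nonnegative on the intersection. Their values at the points $(\bar w,f(\bar w))$ form a matrix of the type (4.7), since $|\nabla f(\bar y)|\le2d\le C_1$. By Lemma 2.1, the size of $S$ exceeds $\lfloor4^{n^{1/25}}\rfloor-n-2$. For large $n$ this is greater than $2^{n^{1/25}}$.

(ii) For each $y$, take $K=\mathbb R_+$ and $G_y(x):=\langle\nabla f(\bar y),\bar y-x\rangle$. By convexity, $\bar y$ solves the corresponding program (P). Suppose that all these programs have a gap smaller than $\epsilon$. Then, for every $y$, there are a vector $p_y$ and a number $t_y\ge f(\bar y)-\epsilon$ such that

$$f(x)-\langle p_y,x-\bar y\rangle-t_y\in\mathbf M.$$

If $p_y\neq0$, evaluation at $\bar y+p_y/|p_y|$ gives $|p_y|\le2^{d+1}+1\le C_1$.

Evaluation at $\bar w$ is a linear functional that is nonnegative on $\mathbf M$. By Lemma 2.1, the matrix (4.7) therefore has positive semidefinite rank at most $2^{n^{1/25}}+1$. This contradicts the claim. $\square$

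**Remark 4.4.** If $\tau\ge2^{d+1}$, part (ii) applies to the truncated quadratic modules of [7]. For these forms, that hierarchy needs degree $\Omega(n^{1/25}/\log n)$ before its error is below $\epsilon$ for all the half-space constraints above. No other cone of polynomial size, built from $f$ and valid on $\{f\le\tau\}$, removes the gap. For the quartics of Theorem 2.3, Corollary 2.4 shows that such a replacement makes the relaxation exact. Whether every convex quartic has a semidefinite representation of polynomial size is left open.
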